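# Separating Computational and Statistical Differential Privacy with Plain Public-Key Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a trusted curator do more if privacy is required only against efficient attackers? Known affirmative answers rely on program obfuscation. We give one that uses only public-key encryption, assuming that the computational Diffie–Hellman problem on elliptic curves is exponentially hard. For every constant $C$ we construct a task on $n$ records whose solutions can be checked in polynomial time. A polynomial-time mechanism always solves it and is computationally private with $\epsilon=n^{-1/3}$. In contrast, every $(n^C,\delta)$-differentially private mechanism, efficient or not, solves it with probability at most $\delta+o(1)$ on some dataset. The construction uses no obfuscation, keyless hash functions, general-purpose proof systems or trusted setup. Its main ingredient is a new combinatorial design built from induced matchings. The same separation holds for capacity bounded differential privacy against all bounded functions of polynomial circuit size.

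## 1 Introduction

Differential privacy [9] protects each record of a dataset against an attacker of unlimited power, and some tasks cannot be carried out under so strong a guarantee. Computational differential privacy (CDP) [2, 15] asks for protection only against efficient attacks. The capacity bounded differential privacy of Chaudhuri, Imola and Machanavajjhala [5] asks for protection only against a chosen class of functions. The hope behind both definitions is that a weaker attacker permits more useful algorithms, and [5] obtains better privacy parameters against linear attackers. Whether a single trusted curator gains anything when the class contains *every* efficient attack is Open Problem 10.6 in Vadhan's survey [18].

Earlier work suggested that ordinary cryptography would not help. Groce, Katz and Yerukhimovich [13] showed that CDP gives no advantage for a broad class of low-dimensional tasks. They also proved a barrier against black-box constructions from trapdoor permutations and related primitives. Bun, Chen and Vadhan [3] found a task for which CDP saves running time, but that task has an inefficient statistically private solution. Ghazi, Ilango, Kamath, Kumar and Manurangsi [11] gave the first task that is possible under CDP and impossible under statistical privacy. They assume differing-inputs obfuscation for public-coin samplers, collision-resistant keyless hash functions, and non-interactive witness-indistinguishable proofs. They identify the apparent need for exotic cryptography as one of two barriers to a separation.

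This paper shows that ElGamal encryption suffices, provided that it is exponentially secure. More generally, we can use any sufficiently secure encryption scheme whose public keys are nearly uniform strings. The separation is also far wider than that of [11]. Our mechanism has a polynomially small privacy parameter, while statistical privacy is impossible even when $\epsilon$ is a prescribed polynomial in $n$ and $\delta$ is a constant.

One difficulty is that the attacker can run the test that decides whether an answer is useful. We make this test require secret keys. The keys are stored in the dataset as the XOR of its records, and the matching public keys are read off the signs of its column sums. The attacker may know the keys of the true dataset and of polynomially many others. Our mechanism releases a small private hint, followed by encrypted information about the sign patterns consistent with that hint. We arrange that every part of the answer that could distinguish two neighboring datasets is protected by a *uniformly random* public key.

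The main technical step is to find a hint that makes this possible. We need many blocks of columns that overlap so heavily that a few noisy sums reveal almost every sign in every block. The unrevealed columns must be distinct, and their locations must have more than logarithmic entropy, because these locations become the random public key. We construct such set systems from induced matchings.

Several ideas are borrowed. The outline of combining a private hint with cryptography, and of requiring usefulness only on datasets that are hard to produce, comes from [11]. Fixing variables so that most functions have small truth tables is the idea behind Nisan–Wigderson designs [16]. Decompositions into induced matchings go back to Ruzsa and Szemerédi [17]. Our lower bound is a reconstruction attack in the tradition of Dinur and Nissim [8].

## 2 Preliminaries

### 2.1 Privacy

A dataset $x$ has $n$ records of $\mathrm{poly}(n)$ bits each. Two datasets are *neighbors* if they differ in one record. Throughout, $n$ is odd and sufficiently large, and $m=\lceil\log_2 n\rceil$.

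**Definition 1 (Statistical and computational privacy).** A mechanism $M$ is $(\epsilon,\delta)$-DP if, for all neighbors $x,x'$ and all Boolean tests $T$,
$$\Pr[T(M(x))=1]\le e^{\epsilon}\Pr[T(M(x'))=1]+\delta. \tag{1}$$
It is $\epsilon$-CDP if, for every polynomial $q$, there is a $\delta=n^{-\omega(1)}$ such that (1) holds for all neighbors and all circuits $T$ of size $q(n)$.

This is the indistinguishability-based definition of [15]. The circuit may depend arbitrarily on $x$ and $x'$.

**Definition 2 (Task [3, 11, 13]).** A task is a polynomial-time predicate that says whether an answer $y$ is *useful* for a dataset $x$. The *usefulness* of $M$ is $\min_x\Pr[M(x)\text{ is useful for }x]$.

For a class $\mathcal H$ of real functions, the restricted $f$-divergence of distributions $\mu,\nu$ is $\sup_{h\in\mathcal H}\mathbb E_\mu[h]-\mathbb E_\nu[f^*(h)]$, where $f^*$ is the convex conjugate of $f$. Capacity bounded privacy [5] bounds this quantity for $\mu=M(x)$ and $\nu=M(x')$. The KL version takes $f(t)=t\ln t$. The Rényi version of order $\alpha>1$ takes $f(t)=(|t|^\alpha-1)/(\alpha^2-\alpha)$ and applies $v\mapsto\frac1{\alpha-1}\ln(1+\alpha(\alpha-1)v)$ to the result.

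**Lemma 1.** Suppose that every $h\in\mathcal H$ has range $[-\Lambda,\Lambda]$, and that (1) holds for all tests $\mathbf 1[h>\tau]$ with $h\in\mathcal H$ and $\tau\in\mathbb R$. Then $M$ is capacity bounded private against $\mathcal H$, with parameter $\epsilon+2\Lambda\delta$ for KL and $\epsilon+2\alpha\Lambda\delta$ for Rényi divergence of order $\alpha$.

We also use a bounded form of the Gaussian mechanism.

**Lemma 2.** For $\epsilon\le1$ and $\delta\le1/2$, any $\ell$ integer queries of sensitivity $2$ can be released under $(\epsilon,\delta)$-DP so that every error is always at most $B=O(\sqrt\ell\,\log(\ell/\delta)/\epsilon)$. The noise can be sampled in time $\mathrm{poly}(\ell,1/\epsilon,\log(1/\delta))$.

### 2.2 Encryption with Dense Keys

The following notion is due to De Santis and Persiano [7].

**Definition 3 (Dense encryption).** An $S$-secure dense encryption scheme is a polynomial-time public-key scheme $(\mathrm{Gen},\mathrm{Enc},\mathrm{Dec})$ for one-bit messages with three properties.

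- Decryption is always correct for every key pair that $\mathrm{Gen}$ can output.
- The public key output by $\mathrm{Gen}(1^\lambda)$ is within total variation distance $1/S(\lambda)$ of uniform on $\{0,1\}^\lambda$.
- No circuit of size $S(\lambda)$ distinguishes $(pk,\mathrm{Enc}(pk,0))$ from $(pk,\mathrm{Enc}(pk,1))$ with advantage above $1/S(\lambda)$.

We take the secret key to be the coins of $\mathrm{Gen}$, so it can be checked against the public key. All but a $1/S(\lambda)$ fraction of $\lambda$-bit strings have a secret key. Under a uniformly random public key, the distinguishing advantage is at most $3/S(\lambda)$. Longer messages are encrypted bit by bit.

**Commitments.** To commit to a bit, generate a fresh key and publish $pk$ with an encryption of the bit. The *opening* consists of the coins of $\mathrm{Gen}$ and $\mathrm{Enc}$, and it is checked by recomputation. Since decryption is always correct, no string can be opened to both bits. We commit to signs by identifying $+1$ with $0$ and $-1$ with $1$.

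**Assumption (Exponential Diffie–Hellman).** There is a constant $c>0$ and a family of elliptic curves $E_\lambda$ of prime order, with generators $G$, over prime fields $\mathbb F_p$ with $2^\lambda<p<2^{\lambda+1}$ and $p\equiv2\pmod3$, such that for large $\lambda$ no circuit of size $2^{c\lambda}$ computes $abG$ from random $(aG,bG)$ with probability $2^{-c\lambda}$.

The description of $E_\lambda$ is available to all algorithms. Generic attacks do not violate the assumption, even with preprocessing [6]. A decisional assumption of the same strength underlies extremely lossy functions [19].

**Lemma 3.** Under this assumption there is a $2^{\Omega(\lambda)}$-secure dense encryption scheme.

Lemmas 1–3 follow from standard arguments, which are given in Appendix A.

## 3 The Separation

**Theorem 1.** Suppose there is an $S$-secure dense encryption scheme with $S(\lambda)=2^{\omega(\lambda/\log\lambda)}$, as there is under exponential Diffie–Hellman. Then for every constant $C$ there is a task such that:

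1. a polynomial-time $n^{-1/3}$-CDP mechanism has usefulness $1$;
2. for every $\delta$, every $(n^C,\delta)$-DP mechanism has usefulness at most $\delta+o(1)$.

The second bound is tight up to the $o(1)$ term. A mechanism that ignores privacy with probability $\delta$, and otherwise outputs nothing, is $(0,\delta)$-DP and has usefulness $\delta$.

If we accept a smaller gap, the encryption scheme can be considerably less than exponentially secure.

**Theorem 2.** Suppose there is a $2^{\lambda^c}$-secure dense encryption scheme for some $c>1/2$. Then for every constant $\eta\in(0,1)$, the conclusion of Theorem 1 holds with $n^{-1/3}$ replaced by $2^{-m^{1-\eta}}$ and $n^C$ replaced by $2^{m^{1-\eta}}$.

| Work | Assumptions | CDP mechanism | Statistically private mechanisms |
|---|---|---|---|
| [3] | Subexponential one-way functions, zaps | Efficient and useful | Useful ones exist, but are inefficient |
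| [11] | Differing-inputs obfuscation, keyless hashing, witness-indistinguishable proofs | Constant $\epsilon$, usefulness $1-o(1)$ | No constant usefulness for constant $\epsilon$ and $\delta=n^{-27}$ |
| Theorem 1 | Exponential Diffie–Hellman | $\epsilon=n^{-1/3}$, usefulness $1$ | Usefulness at most $\delta+o(1)$ for $\epsilon=n^C$ and all $\delta$ |

*Table 1: Separations for a single trusted curator.*

**Capacity bounded privacy.** Let $\mathcal H$ be the class of functions whose circuit size and absolute value are bounded by any fixed polynomial in $n$. For a suitable polynomial, this class contains the clipped ReLU networks of any given polynomial size and precision. By Lemma 1, the mechanism of Theorem 1 is capacity bounded private against $\mathcal H$ with parameter $n^{-1/3}+n^{-\omega(1)}$. This holds for KL and for Rényi divergence of every constant order, and one mechanism works for all polynomials.

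**Scope.** Our construction treats the encryption scheme as a black box. This is consistent with [13], because our task itself depends on the scheme. The task is artificial, as are those of [3, 11]. Our records have polynomial length, whereas those of [11] are single bits. Our keys have polylogarithmic length, which is why polynomial hardness does not suffice for the proof.

Theorems 1 and 2 follow from Theorems 3–5 below. The deduction appears at the end of Appendix D.

## 4 Layouts

We begin with the combinatorial object behind the hint.

**Definition 4 (Layout).** A layout with parameters $(s,L,N,V)$, where $s$ is odd, has $d=s2^L$ *positions* $(g,t)\in[s]\times\mathbb F_2^L$. It consists of:

- a set $P$ of *attributes* and a set $U$ of *blocks*;
- for each position, a map $p_{g,t}:U\to P$, where different maps have disjoint images;
- for each *selector* $\sigma\in(\mathbb F_2^L)^s$, a set $J_\sigma\subseteq U$ of $N$ *active* blocks.

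For all $\sigma$ and $g$ we require that:

(a) $p_{g,\sigma_g}$ is injective on $J_\sigma$;

(b) for $t\ne\sigma_g$, the map $p_{g,t}$ takes at least $dm^3$ and at most $V$ values on $J_\sigma$, each equally often.

We also require $|P|,|U|,2^s,2^L\le\mathrm{poly}(n)$, and that the maps $p_{g,t}$ and $\sigma\mapsto J_\sigma$ be computable in time $\mathrm{poly}(n)$.

Given $\sigma$, the $s$ attributes $p_{g,\sigma_g}(u)$ of an active block $u$ are called *free*, and its other attributes are called *shared*. There are $sN$ distinct free attributes and at most $dV$ shared ones. We set
$$r=(s+1)/2,\qquad \lambda=rL.$$
A layout *supports* $(\epsilon_0,\epsilon_1)$, where $\epsilon_0\le1$, if
$$d^3Vm^5\le\epsilon_0^2\,n, \tag{2}$$
$$n(\epsilon_1+m)A^s=o(N)\quad\text{for every constant }A. \tag{3}$$
Condition (2) makes the shared attributes cheap to release. Condition (3) makes even one bit about each active block too expensive. For encryption to be of use, $\lambda$ must also grow faster than $\log n$.

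**Theorem 3.**

1. For every constant $C$, some layout supports $(n^{-1/3},n^C)$ and has $\lambda=\Theta(m\log m)$.
2. For every constant $\eta\in(0,1)$, some layout supports $(2^{-m^{1-\eta}},2^{m^{1-\eta}})$ and has $\lambda\ge m^{2-2\eta}$.

**Proof ingredient: induced matchings.** A block is a pair $(v,w)$ of binary vectors of length $O(\log n)$. It is active when $w=W_\sigma v$ for a matrix $W_\sigma$. Each position hides some coordinates of $v$ and shows some coordinates of $w$, so a submatrix of $W_\sigma$ determines how many values it takes. Giving each $g\in[s]$ its own coordinates would make $|U|$ superpolynomial. Induced matchings allow the $s$ submatrices to share coordinates while remaining independently adjustable. The proof is in Appendix B.

## 5 The Task and the Privacy Mechanism

Fix a layout that supports $(\epsilon_0,\epsilon_1)$, and a dense encryption scheme with $S(\lambda)=n^{\omega(1)}$. Let $B\ge1$ be the error bound of Lemma 2 for at most $dV$ queries, with parameters $\epsilon_0$ and $\delta_0=2^{-m^2}$. By (2),
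$$B=O\!\left(\frac{\sqrt n}{d\sqrt m}\right). \tag{4}$$

**Datasets.** A record consists of a vector in $\{\pm1\}^P$ and a bit string. Let $z\in\mathbb Z^P$ be the sum of the vectors. Since $n$ is odd, $z$ has no zero entry. The *pattern* of a block $u$ is the array $a(u)$ given by
$$a(u)_{g,t}=\operatorname{sign}z_{p_{g,t}(u)}.$$
Below, $\Gamma$ always ranges over the $r$-element subsets of $[s]$. Each pattern $a$ and each $\Gamma$ define a $\lambda$-bit public key
$$pk(a,\Gamma)=\Big(\sum_{t:\ a_{g,t}=-1}t\Big)_{g\in\Gamma}\in(\mathbb F_2^L)^r. \tag{5}$$
Flipping the sign at position $(g,t)$, with $g\in\Gamma$, adds $t$ to component $g$ of this key.

The XOR of the $n$ bit strings is parsed as a list of strings $sk(u,\Gamma)$, one for each $u\in U$ and each $\Gamma$. The dataset is *keyed* if every $sk(u,\Gamma)$ is a secret key for $pk(a(u),\Gamma)$.

Given $\sigma$, the *free signs* of an active block $u$ are $c(u)=(a(u)_{g,\sigma_g})_{g\in[s]}$. The block is *clear* if $|z_p|>2B+2$ for each of its shared attributes $p$.

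**The task.** An answer consists of a selector $\sigma$ and, for each $u\in J_\sigma$:

- a commitment $K(u,\{b,-b\})$ for each pair of opposite vectors in $\{\pm1\}^s$;
- a ciphertext $E(u,b,\Gamma)$ for each $b\in\{\pm1\}^s$ and each $\Gamma$.

If the dataset is not keyed, every answer is useful. If it is keyed, an answer is useful when it has this format and every clear active block $u$ passes the following check. Let $c=c(u)$. Decrypt each $E(u,c,\Gamma)$ with $sk(u,\Gamma)$, and XOR the results over all $\Gamma$. The outcome must be an opening of $K(u,\{c,-c\})$ to the sign $c_1$.

This predicate is computable in polynomial time. Informally, the answer commits to a winner in each pair of opposite vectors, and the true free signs must win.

**The mechanism.** The mechanism $M$ has two stages.

*Hint.* Choose $\sigma$ uniformly. Use Lemma 2 to compute an estimate $\tilde z_p$ of $z_p$ for each shared attribute $p$. Write $\mathrm{Hint}(x)=(\sigma,\tilde z)$.

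*Finish.* Call an active block *usable* if $|\tilde z_p|>B+2$ for all of its shared attributes. Output $\sigma$, and fill the entries of unusable active blocks with zeros. For each usable block $u$, do the following.

1. For $b\in\{\pm1\}^s$, let $a^{u,b}$ be the pattern that has the signs of $\tilde z$ at the shared attributes of $u$ and has free signs $b$.
2. In each pair $\{b,-b\}$, the *winner* is the member closer to $c(u)$ in Hamming distance. Let $K(u,\{b,-b\})$ be a fresh commitment to the first coordinate of the winner.
3. Independently for each $b$, split the opening of $K(u,\{b,-b\})$ into random XOR shares indexed by $\Gamma$. Let $E(u,b,\Gamma)$ be an encryption of share $\Gamma$ under $pk(a^{u,b},\Gamma)$.

**Theorem 4.** The mechanism $M$ runs in polynomial time and has usefulness $1$. It satisfies (1) for all circuits of size $S(\lambda)/2$, with $\epsilon=\epsilon_0$ and $\delta=2^{-m^2}+\mathrm{poly}(n)/S(\lambda)$. In particular, it is $\epsilon_0$-CDP.

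The proof, in Appendix C, rests on one observation. A losing vector differs from the true free signs in at least $r$ places. By (5), one of its public keys is therefore a fixed string plus $r$ components of $\sigma$, and so is uniformly random. If two neighboring datasets disagree on the winner of a pair, then each member of the pair loses for one of them. The opening of that commitment is then hidden from the attacker.

## 6 Impossibility under Statistical Privacy

**Theorem 5.** For the task of Section 5, every $(\epsilon_1,\delta)$-DP mechanism has usefulness at most $\delta+o(1)$. The $o(1)$ term does not depend on the mechanism or on $\delta$.

The proof, in Appendix D, constructs a distribution of datasets on which a useful answer reveals almost every record to an unbounded attacker. Two distant datasets have opposite free signs on some block, and they cannot both win there.

Storing the keys as an XOR matters in this argument. Replacing one record can change the entire list of keys, so requiring datasets to be keyed does not prevent them from being neighbors.

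## 7 Conclusion

We have shown that restricting the attacker to efficient computation enlarges the set of tasks that a trusted curator can solve privately, assuming only sufficiently strong public-key encryption with dense keys. A task can even force reconstruction by unbounded attackers while admitting a computational privacy parameter that tends to zero polynomially fast.

Several questions remain. Every layout has $\lambda=O(\log^2n)$, so a separation from polynomially secure encryption would need a different design. We do not know whether one-way functions alone suffice for a separation with an efficient mechanism. It would also be valuable to obtain a separation from these assumptions for a task that arises in practice.

## References

[1] N. Alon, A. Moitra and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. *J. Eur. Math. Soc.* 15, 2013. arXiv:1111.0253.

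[2] A. Beimel, K. Nissim and E. Omri. Distributed private data analysis: Simultaneously solving how and what. *CRYPTO*, 2008.

[3] M. Bun, Y.-H. Chen and S. Vadhan. Separating computational and statistical differential privacy in the client-server model. *TCC*, 2016.

[4] C. Canonne, G. Kamath and T. Steinke. The discrete Gaussian for differential privacy. *NeurIPS*, 2020.

[5] K. Chaudhuri, J. Imola and A. Machanavajjhala. Capacity bounded differential privacy. *NeurIPS*, 2019. arXiv:1907.02159.

[6] H. Corrigan-Gibbs and D. Kogan. The discrete-logarithm problem with preprocessing. *EUROCRYPT*, 2018.

[7] A. De Santis and G. Persiano. Zero-knowledge proofs of knowledge without interaction. *FOCS*, 1992.

[8] I. Dinur and K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

[9] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

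[10] J. Fox, H. Huang and B. Sudakov. On graphs decomposable into induced matchings of linear sizes. *Bull. London Math. Soc.* 49, 2017. arXiv:1512.07852.

[11] B. Ghazi, R. Ilango, P. Kamath, R. Kumar and P. Manurangsi. Towards separating computational and statistical differential privacy. *FOCS*, 2023. arXiv:2301.00104.

[12] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. *STOC*, 1989.

[13] A. Groce, J. Katz and A. Yerukhimovich. Limits of computational differential privacy in the client/server setting. *TCC*, 2011.

[14] T. Icart. How to hash into elliptic curves. *CRYPTO*, 2009.

[15] I. Mironov, O. Pandey, O. Reingold and S. Vadhan. Computational differential privacy. *CRYPTO*, 2009.

[16] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.* 49, 1994.

[17] I. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.

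[18] S. Vadhan. The complexity of differential privacy. In *Tutorials on the Foundations of Cryptography*, Springer, 2017.

[19] M. Zhandry. The magic of ELFs. *CRYPTO*, 2016.

## Appendix A: Divergences, Noise and Encryption

**Proof (of Lemma 1).** Let $\mu=M(x)$ and $\nu=M(x')$, and fix $h\in\mathcal H$. Build a distribution $\mu'\le e^\epsilon\nu$ by assigning as much mass as this bound allows to the largest values of $h$. For every $\tau$,
$$\mu'(h>\tau)=\min\{1,e^\epsilon\nu(h>\tau)\}\ge\mu(h>\tau)-\delta.$$
Integrating over $\tau\in[-\Lambda,\Lambda]$ gives $\mathbb E_\mu[h]\le\mathbb E_{\mu'}[h]+2\Lambda\delta$. By the Fenchel–Young inequality,
$$\mathbb E_\mu[h]-\mathbb E_\nu[f^*(h)]\le \mathbb E_\nu[f(d\mu'/d\nu)]+2\Lambda\delta.$$
Since $\mu'\le e^\epsilon\nu$, the expectation on the right is at most $\epsilon$ in the KL case. In the Rényi case it is at most $(e^{(\alpha-1)\epsilon}-1)/(\alpha^2-\alpha)$, so the parameter is at most
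$$\tfrac1{\alpha-1}\ln\big(e^{(\alpha-1)\epsilon}+2\alpha(\alpha-1)\Lambda\delta\big)\le\epsilon+2\alpha\Lambda\delta.\qquad\blacksquare$$

**Proof (of Lemma 2).** The query vector has $\ell_2$-sensitivity at most $2\sqrt\ell$. By [4], adding independent discrete Gaussians of scale $O(\sqrt{\ell\log(1/\delta)}/\epsilon)$ is $(\epsilon,\delta/5)$-DP, and these variables are subgaussian at that scale. For a suitable $B$ of the stated order, all of them lie in $[-B,B]$ except with probability $\delta/10$.

Truncate the noise to this interval and tabulate its probabilities to finite precision. This gives a sampler with the stated running time, within total variation distance $\delta/5$ of the original noise. The additive privacy term becomes at most $\delta/5+(1+e^\epsilon)\delta/5\le\delta$. ∎

**Proof (of Lemma 3).** Let $q\le3\cdot2^\lambda$ be the order of $E_\lambda$. For $p\equiv2\pmod3$, Icart [14] gives a polynomial-time map $\pi:\mathbb F_p\to E_\lambda$ under which each point has at most four preimages. These can be found in expected polynomial time. Identify $\{0,1\}^\lambda$ with $\{0,\dots,2^\lambda-1\}\subset\mathbb F_p$.

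A *trial* chooses $a\in\mathbb Z_q$ and $j\in[4]$ uniformly. If $aG$ has a $j$-th preimage in $\{0,1\}^\lambda$, the trial outputs that preimage as $pk$. Each string is output with probability $1/(4q)\ge2^{-\lambda}/12$.

The algorithm $\mathrm{Gen}$ runs trials until one succeeds, and is cut off after polynomially many steps. If it is cut off, it outputs a special key under which encryption is the identity. The time limit can be chosen so that this has probability $2^{-\Omega(\lambda)}$. Thus $pk$ is $2^{-\Omega(\lambda)}$-close to uniform.

To encrypt a bit $e$, choose $b\in\mathbb Z_q$ (uniformly, up to error $2^{-\lambda}$) and a uniform bit string $v$. Output
$$\big(bG,\ v,\ e\oplus\langle v,\ b\cdot\pi(pk)\rangle\big),$$
where points are written as bit strings. Since $b\cdot\pi(pk)=a\cdot bG$, decryption is always correct.

Suppose a circuit of size $S'$ has advantage $1/S'$ under a uniform public key. The Goldreich–Levin theorem [12] gives a circuit of size $\mathrm{poly}(S',\lambda)$ that computes $b\cdot\pi(pk)$ from $(pk,bG)$ with probability $1/\mathrm{poly}(S',\lambda)$. Given a Diffie–Hellman instance $(aG,bG)$, run one trial on $aG$ and apply this circuit. Every $pk$ arises with probability at least $2^{-\lambda}/12$, so we obtain $abG$ with probability $1/\mathrm{poly}(S',\lambda)$. The assumption forces $S'\ge2^{\Omega(\lambda)}$. ∎

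## Appendix B: Layouts

Call matchings $\mu_1,\dots,\mu_s$ in a bipartite graph *mutually induced* if, for $g'\ne g$, no edge of $\mu_{g'}$ has both endpoints covered by $\mu_g$.

**Lemma 4.** Let $Q\ge4$ be a constant integer. Suppose we can construct, in time $\mathrm{poly}(n)$, an odd number $s$ of mutually induced matchings of size $\beta$ in a bipartite graph with $D$ left and $D'$ right vertices, where $s,D,D'=O(m)$. Let $L=\lfloor\beta/(3Q)\rfloor$, and suppose that $2^{D-\beta}\ge s2^Lm^3$. Then there is a layout with parameters $s$, $L$,
$$N=2^D,\qquad V=2^{D-\beta+2\beta/Q}.$$

**Proof.** By the Chernoff bound, a random word in $[Q]^\beta$ agrees with a fixed word in more than $2\beta/Q$ places with probability at most $e^{-\beta/(3Q)}$. A greedy search therefore finds words $\phi_t\in[Q]^\beta$, one for each $t\in\mathbb F_2^L$, any two of which agree in at most $2\beta/Q$ places. The search takes time $Q^{O(\beta)}=\mathrm{poly}(n)$.

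Write the edges of $\mu_g$ as $(i_g(e),j_g(e))\in[D]\times[D']$, for $e\in[\beta]$. Let $O_g$ be the set of $D-\beta$ left vertices not covered by $\mu_g$. Define
$$U=\mathbb F_2^{[D]}\times\mathbb F_2^{[D']\times[Q]},\qquad p_{g,t}(v,w)=\Big(g,\ t,\ v|_{O_g},\ \big(w_{j_g(e),\phi_t(e)}\big)_{e\in[\beta]}\Big).$$
These maps have disjoint images in $P=[s]\times\mathbb F_2^L\times\mathbb F_2^D$. For a selector $\sigma$, let $J_\sigma=\{(v,W_\sigma v):v\in\mathbb F_2^{[D]}\}$, where
$$(W_\sigma v)_{j,q}=\sum_{(g,e):\ j_g(e)=j,\ \phi_{\sigma_g}(e)=q}v_{i_g(e)}.$$
The size and efficiency requirements hold because $s,D,D'=O(m)$.

Fix a position $(g,t)$ and an index $e$. An edge of another matching that meets $j_g(e)$ has its left endpoint in $O_g$, because the matchings are mutually induced. Hence, on active blocks,
$$w_{j_g(e),\phi_t(e)}=\mathbf 1[\phi_t(e)=\phi_{\sigma_g}(e)]\cdot v_{i_g(e)}+\big(\text{a linear function of }v|_{O_g}\big).$$
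So two active blocks have the same image under $p_{g,t}$ if and only if their vectors $v$ agree on
$$O_g\ \cup\ \{i_g(e):\phi_t(e)=\phi_{\sigma_g}(e)\}.$$
For $t=\sigma_g$ this set is all of $[D]$, which gives (a). For $t\ne\sigma_g$ its size lies between $D-\beta$ and $D-\beta+2\beta/Q$, which gives (b). ∎

**Proof (of Theorem 3, part 1).** We may assume that $C$ is a positive integer. Let $Q=30(C+3)$, and let $s$ be the largest odd integer with $Q^s\le m$. Then $s=\Theta(\log m)$.

We use an unbalanced variant of the decomposition of the hypercube into induced matchings (see [10]). The left vertices are $\mathbb Z_Q^s$, and the right vertices are $\mathbb Z_Q^s\times(\mathbb Z_Q\setminus\{0\})$. The matching $\mu_g$ joins each right vertex $(y,j)$ with $y_g=0$ to the left vertex obtained from $y$ by setting coordinate $g$ to $j$. It covers exactly the left vertices whose coordinate $g$ is nonzero.

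Suppose an edge of $\mu_{g'}$, with $g'\ne g$, has its right endpoint $(y,j)$ covered by $\mu_g$. Then $y_g=0$. The left endpoint also has coordinate $g$ equal to zero, so it is not covered by $\mu_g$. The matchings are therefore mutually induced.

Take $\lceil(C+2)m/Q^s\rceil$ disjoint copies of this graph, and merge the copies of each $\mu_g$ into one matching. Then
$$(C+2)m\le D\le(C+3)m,\qquad D'=(Q-1)D,\qquad\beta=(1-1/Q)D.$$
We have $L=\Theta(m)$ and $L\le D/(3Q)\le m/90$. Thus $2^{D-\beta}=2^{D/Q}\ge2^{3L}\ge s2^Lm^3$, and Lemma 4 applies. It gives $N\ge n^{C+2}$ and $V\le2^{3D/Q}\le2^{m/10}$.

Condition (2) holds because $d^3Vm^5\le\mathrm{poly}(m)\,2^{2m/15}\le n^{1/3}$. Condition (3) holds because $A^s=\mathrm{poly}(m)$. Finally, $\lambda=rL=\Theta(m\log m)$. ∎

**Proof (of Theorem 3, part 2).** We use the construction of Alon, Moitra and Sudakov [1, Theorem 2.6 and the paragraph following it]. For every constant $\theta>0$ and all large $k$, it gives, in time $\mathrm{poly}(k)$, a graph on at most $k$ vertices containing at least $k^{1-\theta}$ edge-disjoint induced matchings, each of size at least $k^{1-\theta}$.

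Apply this with $k=\lfloor m/2\rfloor$ and $\theta=\eta/4$. Let $s$ be the largest odd integer not exceeding $m^{1-\eta}$, and let $\beta=\lfloor m^{1-\eta/2}\rfloor$. Keep $s$ matchings, and keep $\beta$ edges of each. Orient the edges arbitrarily, placing tails in a left copy of the vertex set and heads in a right copy. The resulting matchings are mutually induced. Add isolated left vertices until $D=m+\lfloor\beta/8\rfloor$.

Since $\beta=o(m)$, Lemma 4 applies with $Q=4$. It gives $L=\lfloor\beta/12\rfloor$ and $V=2^{D-\beta/2}$. Hence
$$d^3Vm^5\le\mathrm{poly}(m)\,n\,2^{-\beta/8},\qquad N\ge n\,2^{\beta/8-1}.$$
Each of $\mathrm{poly}(m)$, $2^{m^{1-\eta}}$ and $A^s$ is $2^{o(\beta)}$, so (2) and (3) hold. Finally, $\lambda=\Theta(m^{2-3\eta/2})\ge m^{2-2\eta}$. ∎

## Appendix C: Analysis of the Mechanism

**Proof (of Theorem 4).** The running time is polynomial because $|U|$, $|P|$, $2^s$ and $1/\epsilon_0$ are polynomial in $n$.

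*Usefulness.* Let the dataset be keyed, and let $u$ be a clear active block. All errors are at most $B$, so $u$ is usable and $\tilde z$ has the correct signs at its shared attributes. Hence $a^{u,c(u)}=a(u)$, and the keys $sk(u,\Gamma)$ decrypt all the shares for $b=c(u)$. The vector $c(u)$ wins its own pair, so the check succeeds.

*Privacy.* Fix neighbors $x,x'$. Write $\mathrm{Finish}(H,\xi)$ for the second stage run on a hint $H$, with winners determined by the free signs of the dataset $\xi$. For $\xi\in\{x,x'\}$, let
$$Y_\xi=\mathrm{Finish}(\mathrm{Hint}(x),\xi).$$
Then $Y_x=M(x)$. The distributions $Y_{x'}$ and $M(x')$ arise by applying the same randomized map to $\mathrm{Hint}(x)$ and $\mathrm{Hint}(x')$. The hint is $(\epsilon_0,\delta_0)$-DP, so every test $T$ satisfies
$$\Pr[T(Y_{x'})=1]\le e^{\epsilon_0}\Pr[T(M(x'))=1]+\delta_0.$$
It remains to show that a circuit $T$ of size $S(\lambda)/2$ distinguishes $Y_x$ from $Y_{x'}$ with advantage at most $\mathrm{poly}(n)/S(\lambda)$. We fix $\xi$ and transform $Y_\xi$ into a distribution that does not depend on $\xi$.

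*Step 1: the keys of losing vectors.* For $\zeta\in\{x,x'\}$, write $a_\zeta(u)$ and $c_\zeta(u)$ for the pattern and free signs of $u$ under $\zeta$. The pattern $a_\zeta(u)$ does not depend on $\sigma$.

Suppose $u$ is usable, and let $p$ be one of its shared attributes. Since $|\tilde z_p|>B+2$, the sum $z_p$ for $x$ has the sign of $\tilde z_p$ and satisfies $|z_p|>2$. The sum for $x'$ differs from it by at most $2$, and so has the same sign.

Now let $b$ be $c_\zeta(u)$ with the coordinates in a set $F\subseteq[s]$ negated. By the previous paragraph, $a^{u,b}$ is $a_\zeta(u)$ with the positions $(g,\sigma_g)$, for $g\in F$, negated. Thus (5) gives
$$pk(a^{u,b},\Gamma)=pk(a_\zeta(u),\Gamma)+(\sigma_g)_{g\in\Gamma}\qquad\text{whenever }\Gamma\subseteq F. \tag{6}$$
The vector $b$ loses under $\zeta$ exactly when $|F|\ge r$.

*Step 2: erasing a share of every loser.* List, in a fixed order, all triples $(\zeta,u,F)$ with $\zeta\in\{x,x'\}$, $u\in U$ and $|F|\ge r$. This list has polynomial length and does not depend on $\sigma$. For each triple, let $\Gamma$ be the first $r$ elements of $F$. If $u$ is active and usable, define $b$ as in Step 1 and replace the plaintext of $E(u,b,\Gamma)$ by zeros, one bit at a time. Otherwise make no change.

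Consider two consecutive distributions in this sequence. They are associated with one triple and one bit index. We build a distinguisher for the encryption scheme, with $x$ and $x'$ hardwired. It receives a uniform key $pk^*$ and an encryption $e^*$ of $1$ or of $0$ under that key. It sets
$$(\sigma_g)_{g\in\Gamma}=pk^*+pk(a_\zeta(u),\Gamma)$$
and chooses the other components of $\sigma$ uniformly. The selector is then exactly uniform.

The distinguisher samples the rest of the earlier distribution itself, which requires no secret key for $pk^*$. If $u$ is active and usable and the targeted plaintext bit is currently $1$, it uses $e^*$ as the encryption of that bit. By (6), $pk^*$ is the correct key for this ciphertext. It then runs $T$ on the result.

If $e^*$ encrypts $1$, this reproduces the earlier distribution exactly. If $e^*$ encrypts $0$, it reproduces the later one. The distinguisher has size $S(\lambda)/2+\mathrm{poly}(n)\le S(\lambda)$. Each of the polynomially many steps therefore changes the acceptance probability of $T$ by at most $3/S(\lambda)$.

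*Step 3: erasing disputed commitments.* Call a pair $\{b,-b\}$ at a usable block *disputed* if its winners under $x$ and $x'$ differ. Each of its two members loses under one of these datasets, so each has had at least one share erased. Which shares were erased is determined by the hint, $x$ and $x'$. The remaining shares of both members are uniform, independent of each other, and independent of the commitment and its opening. They can therefore be sampled without knowing the opening.

Go through all $u\in U$ and all pairs $\{b,-b\}$ in a fixed order. Whenever the pair is disputed at $u$ and the committed bit is $1$, commit to $0$ instead. A distinguisher can use its challenge $(pk^*,e^*)$, now with $pk^*$ drawn from $\mathrm{Gen}$, as that commitment and sample everything else. Each step therefore changes the acceptance probability by at most $1/S(\lambda)$.

In the final distribution, disputed pairs carry commitments to $0$, and all other pairs carry commitments to their common winner. The set of erased shares does not depend on $\xi$. So the final distribution is the same for $\xi=x$ and $\xi=x'$. Summing over the steps proves the theorem. ∎

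## Appendix D: Reconstruction

Fix a constant $\gamma\in(0,1)$. Let $k=\lceil2\epsilon_1\rceil+m$ and $\Omega=\{0,1\}^k$. For each $i\in[n]$ and $o\in\Omega$, choose an independent uniform vector $X(i,o)\in\{\pm1\}^P$.

A *secret* $\omega\in\Omega^n$ specifies the record vectors $X(i,\omega_i)$. It therefore determines the sums, the patterns and, for each selector, the clear blocks and free signs. Call $\omega$ *good* if:

- every $pk(a(u),\Gamma)$ has a secret key; and
- for every $\sigma$, at least $3N/4$ active blocks are clear.

**Lemma 5.** Each fixed $\omega$ is good with probability $1-o(1)$ over $X$.

**Proof.** The sums $z_p$ are independent, and each is a sum of $n$ uniform signs. The $d$ attributes of a block are distinct, so its pattern is uniform. By (5), each $pk(a(u),\Gamma)$ is then uniform. The probability that one of these keys has no secret key is at most $|U|2^s/S(\lambda)=o(1)$.

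Call an attribute $p$ *small* if $|z_p|\le2B+2$. A sum of $n$ uniform signs takes each value with probability at most $1/\sqrt n$. By (4), each attribute is small with probability at most $(4B+5)/\sqrt n\le1/(8d)$.

Fix $\sigma$ and a position $(g,t)$ with $t\ne\sigma_g$. The set $p_{g,t}(J_\sigma)$ has at least $dm^3$ elements. By the Chernoff bound, more than a $1/(4d)$ fraction of them are small with probability at most $e^{-m^3/24}$. There are $2^{O(m^2)}$ choices of $(\sigma,g,t)$, so with probability $1-o(1)$ this happens for none of them.

In that case, since $p_{g,t}$ takes its values equally often, each position prevents at most $N/(4d)$ active blocks from being clear. There are $d$ positions, so at least $3N/4$ active blocks are clear. ∎

**Lemma 6.** With probability $1-o(1)$ over $X$, the following holds for every $\sigma$ and all $\omega,\omega'$ that differ in at least $\gamma n$ coordinates. If at least $N/2$ active blocks are clear for both secrets, then the two secrets have opposite free signs on one of those blocks.

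**Proof.** Fix $\sigma,\omega,\omega'$. For any attribute, the two sums have the form $Z_0+Z_1$ and $Z_0+Z_2$. Here $Z_0,Z_1,Z_2$ are independent sums of uniform signs, $Z_0$ has at most $n$ terms, and $Z_1,Z_2$ have at least $\gamma n$ terms each.

The two sums have opposite signs whenever $|Z_0|<2\sqrt n$, $Z_1\ge2\sqrt n$ and $Z_2\le-2\sqrt n$. By Chebyshev's inequality and the central limit theorem, this has probability at least a constant $\theta=\theta(\gamma)>0$.

Condition on all entries of $X$ at the shared attributes. This determines which active blocks are clear. The $sN$ free attributes are distinct from one another and from the shared attributes. So, independently across active blocks, all $s$ free signs are opposite with probability at least $\theta^s$. The claim therefore fails for $(\sigma,\omega,\omega')$ with probability at most $\exp(-\theta^sN/2)$.

There are at most $2^{sL+2nk}=2^{O(n(\epsilon_1+m))}$ triples. Condition (3), with $A=1/\theta$, and a union bound complete the proof. ∎

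**Proof (of Theorem 5).** By Lemma 5, Markov's inequality and Lemma 6, we can fix $X$ so that a $1-o(1)$ fraction of secrets are good and the conclusion of Lemma 6 holds.

For each good $\omega$, fix a list $\mathrm{keys}(\omega)$ of valid secret keys. For the other secrets, let this list be all zeros. Define a random dataset $x(\omega)$ whose vectors are $X(i,\omega_i)$ and whose bit strings are uniform subject to having XOR equal to $\mathrm{keys}(\omega)$. This dataset is keyed when $\omega$ is good. Whether an answer is useful for $x(\omega)$ depends only on $\omega$ and the answer.

Let $M'$ be an $(\epsilon_1,\delta)$-DP mechanism with usefulness $\rho$. Suppose $\omega$ and $\omega'$ differ only in coordinate $i$. In both $x(\omega)$ and $x(\omega')$, the strings of the other $n-1$ records are independent and uniform. Coupling these strings to be equal makes the two datasets differ in at most one record. Averaging (1) over this coupling shows that $\omega\mapsto M'(x(\omega))$ is $(\epsilon_1,\delta)$-DP.

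We claim that no answer is useful for two good secrets that differ in at least $\gamma n$ coordinates. Suppose otherwise, and let $\sigma$ be the selector in the answer. At least $N/2$ active blocks are clear for both secrets. By Lemma 6, on one such block $u$ the free signs are $c$ for one secret and $-c$ for the other. Then $K(u,\{c,-c\})$ has openings to both $c_1$ and $-c_1$, which is impossible.

Draw $\omega$ uniformly, and let $y=M'(x(\omega))$. Let $\hat\omega$ be the first good secret for which $y$ is useful, or a fixed secret if there is none. With probability at least $\rho-o(1)$, the secret $\omega$ is good and $y$ is useful for it. In that event the claim shows that $\hat\omega$ agrees with $\omega$ in at least $(1-\gamma)n$ coordinates. Hence
$$\frac1n\sum_{i=1}^n\Pr[\hat\omega_i=\omega_i]\ge(1-\gamma)(\rho-o(1)).$$

On the other hand, suppose we replace $\omega_i$ by a fixed value before forming the dataset. Then $\hat\omega$ is independent of $\omega_i$, and guesses it with probability $2^{-k}$. Privacy therefore gives
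$$\Pr[\hat\omega_i=\omega_i]\le e^{\epsilon_1}2^{-k}+\delta\le\frac1n+\delta.$$
Together these inequalities give $\rho\le\delta+\gamma+o(1)$, uniformly in $M'$ and $\delta$. Since $\gamma$ was an arbitrary positive constant, $\rho\le\delta+o(1)$. ∎

**Proof (of Theorems 1 and 2).** For Theorem 1, take the layout of Theorem 3, part 1. It has $\lambda/\log\lambda=\Theta(m)$, so $S(\lambda)=n^{\omega(1)}$.

For Theorem 2, decreasing $\eta$ only strengthens the conclusion, so we may assume that $(2-2\eta)c>1$. The layout of Theorem 3, part 2, then has $S(\lambda)=2^{\lambda^c}=n^{\omega(1)}$.

In both cases, Theorem 4 gives the mechanism and Theorem 5 gives the impossibility result. ∎
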